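# Which Bayesian Nonparametric Outlier Scores Are Built from Mahalanobis Distances?

Claude

*Autonomous unpublished manuscript*

## Abstract

Some Gaussian Dirichlet process mixture models (DPMMs) give outlier scores that depend on a test point only through one Mahalanobis distance per class and one for the background. We determine every prior under which the class predictive densities have this form, without assuming conjugacy, moments, or a prior density. There are five families. In the first, the class covariances are proportional to one another. The others are normal-inverse Wishart priors over the real numbers, the complex numbers, the quaternions and, in dimension 16 only, the octonions, each modified by an arbitrary law for the determinant. Consequently, the volume of a class can be modeled freely, but its shape cannot. Outside dimension 16, a shape that varies at all needs at least $D(D-2)/8-1$ parameters, which excludes diagonal and low-rank-plus-diagonal models.

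## 1 Introduction

Mahalanobis distances are a standard tool for out-of-distribution (OOD) detection. The relative Mahalanobis distance score (RMDS; Ren et al., 2021) compares the distance from a test point to each class with its distance to a background distribution. Linderman et al. (2026) showed that RMDS approximates the inlier log-odds of a Gaussian DPMM with tied covariance. They then proposed hierarchical priors with full, diagonal and coupled diagonal covariances, and suggested low-rank-plus-diagonal covariances as a next step.

These generalizations differ in an important way. The predictive density of the full covariance model is a multivariate Student's t, so each class is still summarized by one distance. The predictive density of the diagonal model is a product of scalar t densities, and no single Mahalanobis distance describes it. This raises a converse question: *which priors lead to Mahalanobis distances?* In particular, is there a model with few parameters that lies between the tied and full covariance models and keeps the distance interpretation?

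Here we answer both questions. Section 2 discusses related work, and Section 3 gives background. Section 4 states the classification, and Section 5 draws its consequences for hierarchical models. The complete proof is in Appendices A and B.

## 2 Related Work

The Mahalanobis distance score is due to Lee et al. (2018), and its relative version to Ren et al. (2021). The closest work to ours is that of Linderman et al. (2026), who start from particular priors and derive their scores. We start from the form of the predictive densities and derive the priors.

Characterizing a prior by its predictions goes back to Johnson's sufficientness postulate (see Zabell, 1982). Diaconis and Ylvisaker (1979) characterized conjugate priors by linear posterior expectations. For a scalar Gaussian mean with known variance, Barnes et al. (2023) showed that symmetric posteriors force a Gaussian prior. Geiger and Heckerman (2002) characterized the normal-Wishart density by parameter independence. Jointly elliptical processes are Gaussian scale mixtures (Kelker, 1970; Shah et al., 2014), which corresponds to our first family. Our hypothesis concerns only the shape of the density of the next observation. Its center, metric and radial profile may depend on the data in any way, and we know of no earlier classification under this hypothesis.

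The covariance structures in our answer are classical. They appear in the invariant normal models of Andersson (1975) and the Jordan algebra models of Jensen (1988). Those authors assume a group invariance or linear constraints on the covariances, whereas we derive that structure.

Two steps of our proof have geometric precedents. Lemma B.1 uses the idea behind the characterization of conics by the Joachimsthal integral (Arnold and Tabachnikov, 2021). Lemma B.5 is analogous to the characterization of rank-one symmetric spaces by their Jacobi operators (Chi, 1991).

## 3 Background

### 3.1 Gaussian DPMMs

Each class has parameters $(\mu,\Sigma)$ drawn from a probability measure $\pi$, with $\Sigma\succ0$. Its points are drawn independently from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^D$. We write $\Lambda=\Sigma^{-1}$ and $\langle Z,Z'\rangle=\operatorname{tr}ZZ'$. If class $k$ has $N_k$ training points $\mathcal D_k$, then the inlier log-odds of a test point $x$ are, up to a constant,

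$$\widetilde C(x)=\log\sum_{k=1}^K N_k\,\frac{p(x\mid\mathcal D_k)}{p(x)}.$$

**Definition 3.1.** A prior $\pi$ is a *Mahalanobis prior* if there is an $n_0$ such that, for every data set $\mathcal D$ of at least $n_0$ points that affinely spans $\mathbb R^D$,

$$p(x\mid\mathcal D)=g\big((x-m)^\top A(x-m)\big).\tag{1}$$

The vector $m$, the matrix $A\succ0$ and the strictly decreasing function $g$ may all depend on $\mathcal D$.

Spanning data have a bounded likelihood, so the posterior exists for every prior. The definition is invariant under invertible affine changes of coordinates.

### 3.2 Hopf spaces

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $d=1,2,4$, and identify $\mathbb R^D$ with $\mathbb F^r$ for some $r\ge2$. We call the $\mathbb F$-lines *fibers*, and we let $V$ be the space of self-adjoint $\mathbb F$-linear maps.

For the octonions, take $d=8$ and $\mathbb R^{16}=\mathbb O^2$. The fibers are $\{(0,y):y\in\mathbb O\}$ and the subspaces $\{(x,ux):x\in\mathbb O\}$ for $u\in\mathbb O$. The space $V$ consists of the maps

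$$(x,y)\mapsto(\alpha x+\bar uy,\;ux+\beta y),\qquad\alpha,\beta\in\mathbb R,\ u\in\mathbb O.$$

We call these spaces of real symmetric matrices, and their orthogonal conjugates, *Hopf spaces*. For a unit vector $v$, let $E_v$ be the orthogonal projection onto the fiber through $v$. These projections span $V$. Let $\Pi$ be the orthogonal projection of the symmetric matrices onto $V$.

We use the following classical result. Two great subspheres are *parallel* if all points of either one are at the same distance from the other.

**Theorem 3.2** (Wong, 1961; Wolf, 1963; see Gluck et al., 1986). *Let $1<d<D$. Every fibration of the unit sphere of $\mathbb R^D$ by pairwise parallel great $(d-1)$-spheres is orthogonally equivalent to one of the complex, quaternionic or octonionic fibrations above.*

Finally, let $V_1=\{\Theta\in V:\Theta\succ0,\ \det\Theta=1\}$. Let $\mathrm{vol}$ be its Riemannian volume for the metric $\operatorname{tr}[(\Theta^{-1}\mathrm d\Theta)^2]$, which is the Förstner–Moonen metric.

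## 4 Theory: Classifying Mahalanobis Priors

**Theorem 4.1.** *A prior is a Mahalanobis prior if and only if it has one of the following forms.*

**(T) Tied shape.** *For fixed $\Sigma_*\succ0$, $B_0\succeq0$ and $\mu_0$, and a scalar $\gamma>0$ with an arbitrary law,*

$$\Sigma=\gamma\Sigma_*,\qquad\mu\mid\gamma\sim\mathcal N(\mu_0,\gamma B_0).$$

**(H) Hopf.** *After an invertible linear change of coordinates, $\Lambda=\xi\Theta$ with $\xi>0$ and $\Theta\in V_1$ for a Hopf space $V$, and*

$$\pi(\mathrm d\xi,\mathrm d\Theta)=e^{-\langle\Psi_0,\Lambda\rangle/2}\,\varphi(\mathrm d\xi)\,\mathrm{vol}(\mathrm d\Theta),\qquad\mu\mid\Sigma\sim\mathcal N(\mu_0,\kappa_0^{-1}\Sigma).$$

*Here $\Psi_0\in V$ is positive definite, $\kappa_0\in(0,\infty]$, and $\varphi$ is any measure on $(0,\infty)$ that gives total mass one.*

*In both cases, (1) holds at every sample size whenever the posterior is defined, including for the prior predictive. For non-spanning data, $g(0)$ may be infinite.*

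The tied model of Linderman et al. is (T) with constant $\gamma$. Their full covariance model is (H) with $\mathbb F=\mathbb R$ and $\varphi(\mathrm d\xi)\propto\xi^{\nu_0D/2-1}\mathrm d\xi$.

*Proof outline.* Sufficiency is a computation, given in Appendix A. Necessity, proved in Appendix B, has three stages.

1. Moving three data points along a line shows that the marginal likelihood is a function of a polynomial $Q$ in the sufficient statistics $S=\sum x_ix_i^\top$ and $s=\sum x_i$.
2. Consistency across sample sizes shows that $\det\nabla_SQ$ is constant or a power of $Q$. The constant case gives (T).
3. Otherwise, a rank-one update of $S$ changes $Q(\nabla_SQ)^{-1}$ by a multiple of a projection, in whitened coordinates. The ranges of these projections fiber the sphere by parallel great spheres. Theorem 3.2 and Laplace inversion then give (H). ∎

The second stage cannot be omitted, because one sample size does not suffice.

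**Proposition 4.2.** *For every $D\ge3$ and $N>D$, some prior that is not a Mahalanobis prior satisfies (1) for all spanning data sets of size $N$.*

*Proof.* Let $q(\Lambda)=(\operatorname{tr}\Lambda)^2/(D-1)-\operatorname{tr}\Lambda^2$, and let $\mathcal C$ be the Lorentz cone $\{q>0,\ \operatorname{tr}\Lambda>0\}$. Cauchy–Schwarz applied to the $D-1$ largest eigenvalues gives $q\le2\lambda_{\min}\operatorname{tr}\Lambda/(D-1)$. Hence $\mathcal C$ consists of positive definite matrices, and for $j=D(N+1)/2$ the function

$$q(\Lambda)^j(\det\Lambda)^{-(N+1)/2}e^{-\operatorname{tr}\Lambda/2}$$

is integrable on $\mathcal C$. Normalize it to be the density of $\Lambda$, and set $\mu=0$.

By Lorentz invariance and homogeneity, the marginal density of $N+1$ points is proportional to a negative power of $q^*(I+S)$, where $q^*(M)=(\operatorname{tr}M)^2-\operatorname{tr}M^2$ is the dual form of $q$. The identity

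$$q^*(M+xx^\top)=q^*(M)+2x^\top\big((\operatorname{tr}M)I-M\big)x$$

gives (1). The law of $\Lambda$ has a density, so the only candidate in Theorem 4.1 is (H) with $\mathbb F=\mathbb R$. That family supports every shape, whereas the closure of $\mathcal C$ omits shapes close to rank one. ∎

## 5 Hierarchical Gaussian DPMMs

### 5.1 Full covariance models

Under (H), let $\bar x_k$ and $W_k$ be the mean and centered scatter matrix of class $k$. Set $\kappa_k=\kappa_0+N_k$ and

$$m_k=\frac{\kappa_0\mu_0+N_k\bar x_k}{\kappa_k},\qquad\Psi_k=\Psi_0+\Pi\Big(W_k+\frac{\kappa_0N_k}{\kappa_k}(\bar x_k-\mu_0)(\bar x_k-\mu_0)^\top\Big),$$

taking limits if $\kappa_0=\infty$. Appendix A shows that

$$p(x\mid\mathcal D_k)\propto\mathcal Z_{N_k+1}\left(\det\Psi_k\cdot\Big[1+\frac{\kappa_k}{d(\kappa_k+1)}(x-m_k)^\top\Psi_k^{-1}(x-m_k)\Big]^d\right),\tag{2}$$

where the $\mathcal Z_n$ are decreasing scalar functions determined by $\varphi$. Thus $\varphi$ affects only the conversion of distances into densities. The table lists all possible numbers of shape parameters per class.

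| Family | Dimensions | Shape parameters | At $D=768$ |
|---|---|---|---|
| Tied shape | $D\ge1$ | $0$ | 0 |
| Real | $D\ge2$ | $D(D+1)/2-1$ | 295,295 |
| Complex | $D=4,6,\dots$ | $D^2/4-1$ | 147,455 |
| Quaternionic | $D=8,12,\dots$ | $D(D-2)/8-1$ | 73,535 |
| Octonionic | $D=16$ | $9$ | n/a |

### 5.2 Diagonal and low-rank models

**Corollary 5.1.** *A Mahalanobis prior has tied shape in each of the following cases:*

1. *$\Sigma$ is almost surely diagonal.*
2. *$D\ne16$, and $\Sigma$ is almost surely a diagonal matrix plus $UU^\top$, where $U\in\mathbb R^{D\times r}$ and $r+1<(D-2)/8$.*

*Proof.* Under (H), the law of $\Theta$ is equivalent to $\mathrm{vol}$. In case 1, the matrices $\Lambda^{-1}\Lambda'$ commute with each other as $\Lambda,\Lambda'$ range over the support, and linear changes of coordinates preserve this property. So $V$ would be commutative, contrary to Lemma A.1(c). In case 2, the permitted shapes form a semialgebraic set of dimension at most $D(r+1)-1<\dim V_1$, which is $\mathrm{vol}$-null. ∎

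For 768-dimensional embeddings, this excludes every rank up to 94.

### 5.3 Coupled scale models

Linderman et al. observed that class variances tend to rise and fall together, and modeled this with a random scale factor. For full covariances, the theorem identifies how such a factor can be added while preserving (1).

**Corollary 5.2.** *Let $D\ge2$. A prior with a Lebesgue density is a Mahalanobis prior if and only if its density is*

$$f(\det\Sigma)\,e^{-\langle\Psi_0,\Sigma^{-1}\rangle/2}\,\mathcal N(\mu\mid\mu_0,\kappa_0^{-1}\Sigma)$$

*for some $f\ge0$, $\Psi_0\succ0$, $\mu_0$ and $\kappa_0\in(0,\infty)$. By contrast, a prior with $\Sigma\mid\gamma\sim\mathrm{IW}(\nu,\gamma\Psi)$ and nonconstant $\gamma$ is never a Mahalanobis prior.*

*Proof.* Only the real case of (H) allows $\Sigma$ to have a density, which gives the first claim. For the second, take $\Psi=I$. The density of $\Sigma$ is proportional to a power of $\det\Sigma$ times $e^{h(\operatorname{tr}\Lambda)}$, where $h(u)=\log\mathbb E[\gamma^{\nu D/2}e^{-\gamma u/2}]$. Under (H), $h(\operatorname{tr}\Lambda)+\langle\Psi_0,\Lambda\rangle/2$ would be constant on $\{\det\Lambda=1\}$. Rotating $\Lambda$ shows that $\Psi_0$ is scalar. Then $h$ is affine on $[D,\infty)$, which forces $\gamma$ to be constant. ∎

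## 6 Discussion

We classified the Gaussian DPMMs whose predictive densities are functions of a Mahalanobis distance. The classification also fixes the distance. Whenever class shapes vary, the metric must be the inverse of a prior matrix plus the projected class scatter, as in (2).

**Limitations and Future Work.** We assume Gaussian classes, and we impose (1) on the predictive densities rather than on their ratios to the prior predictive. The result concerns exact equality. It does not say that Mahalanobis priors detect outliers better than other priors, and we have not evaluated the additional families empirically. An approximate version of the theorem would be useful. We also do not know whether finitely many sample sizes suffice for the classification.

**Conclusion.** Apart from a free law for class volume and three algebraic variants, the tied and full covariance models are the only Gaussian DPMMs in which every class is described by a single Mahalanobis distance.

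## References

- S. A. Andersson. Invariant normal models. *Annals of Statistics* 3, 1975.
- M. Arnold and S. Tabachnikov. Remarks on Joachimsthal integral and Poritsky property. *Arnold Mathematical Journal* 7, 2021.
- L. P. Barnes, A. Dytso, J. Liu and H. V. Poor. $L^1$ estimation: on the optimality of linear estimators. arXiv:2309.09129, 2023.
- Q.-S. Chi. Curvature characterization and classification of rank-one symmetric spaces. *Pacific Journal of Mathematics* 150, 1991.
- P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics* 7, 1979.
- D. Geiger and D. Heckerman. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics* 30, 2002.
- H. Gluck, F. Warner and W. Ziller. The geometry of the Hopf fibrations. *L'Enseignement Mathématique* 32, 1986.
- S. T. Jensen. Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Annals of Statistics* 16, 1988.
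- D. Kelker. Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā A* 32, 1970.
- K. Lee, K. Lee, H. Lee and J. Shin. A simple unified framework for detecting out-of-distribution samples and adversarial attacks. *NeurIPS*, 2018.
- R. W. Linderman, N. Cowan, Y. Chen and S. W. Linderman. A Bayesian nonparametric perspective on Mahalanobis distance for out of distribution detection. *TMLR*, 2026. arXiv:2502.08695.
- J. Ren, S. Fort, J. Liu, A. G. Roy, S. Padhy and B. Lakshminarayanan. A simple fix to Mahalanobis distance for improving near-OOD detection. arXiv:2106.09022, 2021.
- A. Shah, A. G. Wilson and Z. Ghahramani. Student-t processes as alternatives to Gaussian processes. *AISTATS*, 2014.
- J. A. Wolf. Geodesic spheres in Grassmann manifolds; Elliptic spaces in Grassmann manifolds. *Illinois Journal of Mathematics* 7, 1963.
- Y.-C. Wong. Isoclinic $n$-planes in Euclidean $2n$-space, Clifford parallels in elliptic $(2n-1)$-space, and the Hurwitz matrix equations. *Memoirs of the AMS* 41, 1961.
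- S. L. Zabell. W. E. Johnson's "sufficientness" postulate. *Annals of Statistics* 10, 1982.

## Appendix A: Proof of Theorem 4.1, Sufficiency

**Lemma A.1.** *Let $V$ be a Hopf space, and let $Z,g\in V$.*

*(a) Every polynomial in $Z$ lies in $V$, and so does $gZg$.*

*(b) For unit $v$, $\langle E_v,Z\rangle=d\,v^\top Zv$. Equivalently, $d\,\Pi(vv^\top)=E_v$.*

*(c) A symmetric matrix that commutes with all of $V$ is scalar.*

*Proof.* (a) The space $V$ contains $I$ and is closed under squares. In the octonionic case this holds because traceless elements have scalar squares. Hence $V$ is closed under $\{Z,Z'\}=ZZ'+Z'Z$, and $2gZg=\{g,\{g,Z\}\}-\{g^2,Z\}$.

(b) The form $w^\top Zw$ is constant on the unit vectors of a fiber. This follows from $\mathbb F$-linearity or, for the octonions, from $(ux)\cdot(u'x)=(u\cdot u')|x|^2$. Now sum over an orthonormal basis of the fiber.

(c) Such a matrix preserves every fiber. If $v_1,v_2$ are eigenvectors with different eigenvalues, the fiber through $v_1+v_2$ therefore contains both. A nonscalar matrix would thus have all its eigenvectors in one fiber, contrary to $d<D$. ∎

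By (a), the maps $Z\mapsto gZg$ with $g\in V_1$ generate a transitive group of isometries of $V_1$. So

$$\mathcal I(\Psi)=\int_{V_1}e^{-\langle\Psi,\Theta\rangle/2}\,\mathrm{vol}(\mathrm d\Theta)$$

satisfies $\mathcal I(g\Psi g)=\mathcal I(\Psi)$. For positive definite $\Psi\in V$, it is a decreasing function of $\det\Psi$ alone. Define $\mathcal Z_n(\det\Psi)=\int\xi^{nD/2}\mathcal I(\xi\Psi)\varphi(\mathrm d\xi)$, which is strictly decreasing where finite.

Under (H), integrating out $\mu$ and using $\Lambda\in V$ gives

$$p(x\mid\mathcal D_k)\propto\mathcal Z_{N_k+1}\big(\det[\Psi_k+\Pi(zz^\top)]\big),\qquad z=\sqrt{\tfrac{\kappa_k}{\kappa_k+1}}\,(x-m_k).$$

For $g=\Psi_k^{-1/2}\in V$, the map $Z\mapsto gZg$ is self-adjoint and preserves $V$, so it commutes with $\Pi$. By (b), $g\Pi(zz^\top)g$ is $|gz|^2/d$ times a projection of rank $d$. This proves (2), and hence (1).

Under (T), the predictive given $\gamma$ and the data is $\mathcal N(m,\gamma C)$, where $m$ and $C$ do not depend on $\gamma$. Mixing over $\gamma$ gives (1). ∎

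## Appendix B: Proof of Theorem 4.1, Necessity

Let $\pi$ be a Mahalanobis prior. Throughout, $n\ge\max(n_0+1,\,2D,\,D+4)$.

### B.1 Notation and preliminary facts

Put $T(x)=(xx^\top,x)$. The statistics $t=(S,s)=\sum_iT(x_i)$ of spanning samples of size $j>D$ fill the open convex set $\Omega_j=\{S\succ ss^\top/j\}$. The marginal density of a sample is

$$L_n(S,s)=\int e^{-\langle\Lambda,S\rangle/2+s^\top\Lambda\mu}\,\mathrm d\rho_n,\qquad\mathrm d\rho_n=\mathcal N(0\mid\mu,\Sigma)^n\,\mathrm d\pi.$$

This Laplace transform is finite on $\Omega_n$, hence analytic there, and $\nabla_SL_n\prec0$. The predictive density is $L_{n+1}(t+T(x))/L_n(t)$.

*The predictive has a finite moment of order $2D$.* Let $\lambda_i$ be the eigenvalues of $\Lambda$, and put $R=(\mu-\bar x)^\top\Lambda(\mu-\bar x)$. For some $\epsilon>0$, the likelihood is at most $Ce^{-nR/2}\prod_i\lambda_i^{n/2}e^{-\epsilon\lambda_i}$. The moment given $(\mu,\Sigma)$ is at most $C(1+\lambda_{\min}^{-D})(1+R^D)$. The product of these bounds is bounded, since $n\ge2D$.

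For $x\in\mathbb R^D$ and $v\ne0$, define the directions

$$a=(vv^\top,0),\qquad b=b_{v,x}=(xv^\top+vx^\top,\,v),$$

so that $T(x+\tau v)=T(x)+\tau b+\tau^2a$. As $v$ and $x$ vary, these directions span the space of statistics. Subscripts $a,b$ denote directional derivatives. For $L=L_n$ and any smooth $f$, at each point,

$$f_bL_a=f_aL_b\ \text{ for all }v,x\quad\Longrightarrow\quad\mathrm df\text{ is a multiple of }\mathrm dL.\tag{3}$$

Indeed, the hypothesis says that the linear map $v\mapsto((\nabla_Sf)v,\ \nabla_sf\cdot v)$ is pointwise a multiple of the corresponding map for $L$. The latter is injective, so the multiple does not depend on $v$.

### B.2 The marginal likelihood is a function of a polynomial

**Lemma B.1.** *Let $u$ be analytic on $U=\{(\sigma,\tau):\sigma>\tau^2/3\}$, with $u_\sigma<0$. Suppose that whenever $\sigma_0>\tau_0^2/2$, the function $\theta\mapsto u(\sigma_0+\theta^2,\tau_0+\theta)$ is a strictly decreasing function of the distance from some point. Then $u_\tau/u_\sigma$ is an affine function of $\tau$ alone.*

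*Proof.* Use the coordinates $\tau$ and $\eta=\sigma-\tau^2$. Then $U=\{\eta>-2\tau^2/3\}$, and the curves in the hypothesis are exactly the straight lines contained in $U$. These form an open set of lines.

Take one such line and the point on it where $u$ is largest. The line is tangent to the level curve there. In a small neighborhood, the level sets are therefore arcs $\Gamma_c=\{u=c\}$ whose chords all extend to lines in $U$. Each such line meets a level set at most twice, so no three points of an arc are collinear.

Put $\ell_z(w)=\nabla u(z)\cdot(w-z)$. Symmetry along a chord gives $\ell_z(z')=\ell_{z'}(z)$ for $z,z'\in\Gamma_c$. Choose distinct $z_1,z_2,z_3\in\Gamma_c$ depending smoothly on $c$, with barycentric coordinate functions $\beta_i$. For $z\in\Gamma_c$ and any $w$,

$$\ell_z(w)=\sum_i\beta_i(w)\ell_{z_i}(z)=\sum_{i,j}\beta_i(w)\beta_j(z)\ell_{z_i}(z_j).$$

The right side is symmetric in $z$ and $w$. Setting $w=z$ in it defines a quadratic polynomial $q_c$ with $q_c=0$ and $\nabla q_c=2\nabla u$ on $\Gamma_c$.

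Differentiating $q_{u(z)}(z)=0$ shows that $\partial_cq_c+2$ vanishes on $\Gamma_c$. The arc determines its conic, so $\partial_cq_c+2$ is a multiple of $q_c$. Modulo constants, all the $q_c$ are thus nonzero multiples of one of them, $q$. Hence $q$ is constant on every arc, and by analyticity $q_\tau u_\eta=q_\eta u_\tau$ throughout $U$.

Suppose that the affine function $q_\eta$ vanishes on a line. Every line meets $U$, and $u_\eta\ne0$, so $\nabla q$ vanishes on that line. Then $q$ is a constant plus a multiple of the square of an affine function. This is impossible, since no three points of an arc are collinear. So $q_\eta$ is a nonzero constant, and $q$ is a nonzero multiple of $\sigma$ plus a quadratic in $\tau$. ∎

**Lemma B.2.** *We have $L_n=G_n(Q_n)$ on $\Omega_n$, where $G_n$ is the Laplace transform of a measure on $(0,\infty)$. The function $Q=Q_n$ is a polynomial with $\nabla_SQ\succ0$ on $\Omega_n$, and*

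$$Q_{aa}=Q_{ab}=Q_{bbb}=0\qquad\text{for all }v,x.\tag{4}$$

*Proof.* Write $L=L_n$. For $t_0\in\Omega_{n-3}$, put $u(\sigma,\tau)=L(t_0+3T(x)+\sigma a+\tau b)$. This is the marginal density after adding three points $x+\tau_iv$ with $\sum\tau_i=\tau$ and $\sum\tau_i^2=\sigma$. Fixing two of them and applying (1) to the third verifies the hypothesis of Lemma B.1. Thus

$$(L_b/L_a)_a=0,\qquad(L_b/L_a)_{bb}=0\tag{5}$$

on an open set, and so on $\Omega_n$.

Put $k=L_{aa}/L_a^2$. The first identity reads $L_{ab}=kL_aL_b$. The derivative of $a$ with respect to $v$ in direction $x$ is $a'=b_{v,x}-b_{v,0}$, so $L_{aa'}=kL_aL_{a'}$. This says that the derivative of $k$ with respect to $v$ vanishes. As $k$ is even in $v$, it does not depend on $v$.

Equating $(L_{aa})_b$ with $(L_{ab})_a$ gives $k_bL_a=k_aL_b$. By (3), $k$ is locally a function of $L$. Solve $\phi''+k\phi'=0$ with $\phi'<0$, and set $Q=\phi(L)$ locally. Then $Q_{aa}=Q_{ab}=0$, and $Q_{bbb}=Q_a(L_b/L_a)_{bb}=0$ by (5). In a basis of directions of the forms $a$ and $b$, the function $Q$ has degree at most two in each coordinate. So it extends to a polynomial satisfying (4).

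By analyticity, $\mathrm dQ=h\,\mathrm dL$ on $\Omega_n$ for some function $h$. By (4), $Q_a$ is constant on each plane with directions $a,b$. A zero of $h$ would therefore propagate along all basis directions to an open set, making $Q$ constant. Hence $h<0$ everywhere, and $\nabla_SQ\succ0$.

Near each $t$ we have $L=G(Q)$ for some $G$. The formula $G(Q(t)+\sigma Q_a(t))=L(t+\sigma a)$ extends $G$ to a half-line, as the Laplace transform of a measure on $(0,\infty)$. By uniqueness of Laplace transforms, this measure is locally constant in $t$. It is constant because $\Omega_n$ is connected. ∎

By (4), $Q(t+\sigma a+\tau b)$ is always a linear combination of $1,\sigma,\tau,\tau^2$. In particular, $Q_{n+1}(t+T(x))$ is quadratic in $x$. It has a unique minimum by (1), so

$$Q_{n+1}(t+T(x))=c(t)+(x-m(t))^\top A(t)(x-m(t)).\tag{6}$$

Here $A$ is polynomial in $t$ and positive definite on $\Omega_n$, while $c$ and $m$ are rational.

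### B.3 Consistency across sample sizes

Call a function on $\Omega_n$ *radial* if it is constant on each connected component of each level set of $L_n$. A smooth function is radial exactly when it is locally a function of $L_n$.

**Lemma B.3.** *The functions $c$ and $\det A$ are radial.*

*Proof.* Write $G_{n+1}(q)=\int e^{-q\xi}\omega(\mathrm d\xi)$. Integrating out $x$ gives

$$L_n=(\det A)^{-1/2}H(c),\qquad H(c)=\int_{\mathbb R^D}G_{n+1}(c+|z|^2)\,\mathrm dz\propto\int e^{-c\xi}\xi^{-D/2}\omega(\mathrm d\xi).\tag{7}$$

It therefore suffices to treat $c$. If $c$ is not radial, (3) gives $t,v,x$ with $c_b(L_n)_a\ne c_a(L_n)_b$ at $t$. The level curve of $Q_n$ through $t$ in the corresponding plane is $t+\sigma(\tau)a+\tau b$, where $\sigma$ is a polynomial of degree at most two.

Along this curve, $c$ is a nonconstant rational function of $\tau$. The entries of $A$ have degree at most two in $\tau$ by (4), so $\det A$ has degree at most $2D$. It is nonconstant by (7), since $H$ is strictly decreasing.

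The field $\mathbb R(\tau)$ thus has degree at most $2D$ over $\mathbb R(\det A)$. By (7), there is a nonzero polynomial $R(c,w)$, of degree at most $2D$ in $c$ and not divisible by $w$, with $R(c,H(c)^2)=0$ on an interval. By analyticity this holds for all larger $c$. Since $H$ is bounded there, $|R(c,0)|\le Cc^{2D}H(c)^2$ for large $c$. It follows that $H(c)\ge C'c^{-D}$ with $C'>0$.

On the other hand,

$$\int_0^\infty r^{D-1}H(c(t)+r)\,\mathrm dr\ \propto\int e^{-c(t)\xi}\xi^{-3D/2}\omega(\mathrm d\xi)\ \propto\int|z|^{2D}G_{n+1}(c(t)+|z|^2)\,\mathrm dz.$$

The left side diverges, while the right side is finite by the moment bound in Section B.1. This is a contradiction. ∎

**Lemma B.4.** *Let $Q=Q_n$ and $P=\nabla_SQ$. Then $m=-\frac12P^{-1}\nabla_sQ$. After adding a constant to $Q$, we have $\det P=CQ^e$ for an integer $e\ge0$.*

*Proof. Step 1: adding the mode.* Put $t^+=t+T(m(t))$. By Lemma B.3, $L_{n+1}(t^+)=\max_xL_{n+1}(t+T(x))$ is radial. Differentiating at the maximum gives

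$$(\mathrm dL_{n+1})(t^+)=\theta_n(t)\,(\mathrm dL_n)(t),\tag{8}$$

with $\theta_n$ positive and radial. The first-order condition is $2(\nabla_SL_{n+1})m+\nabla_sL_{n+1}=0$ at $t^+$. Together with (8), this gives the formula for $m$. That formula at size $n+1$ then gives $m(t^+)=m(t)$. Note also that if $f$ is radial on $\Omega_{n+1}$, then $t\mapsto f(t^+)$ is radial on $\Omega_n$.

*Step 2: adding it repeatedly.* Let $t_j=t+jT(m(t))$ and $M=-2\nabla_SL_n(t)$. By (8), $-2\nabla_SL_{n+j}(t_j)=\vartheta_jM$ with $\vartheta_j$ positive and radial. Define

$$A_j=-\vartheta_{j+1}^{-1}\,\nabla_x^2L_{n+j+1}(t_j+T(x))\big|_{x=m}.$$

By (6) and Lemma B.3, $A_j\succ0$ and $\det A_j$ is radial.

At $(m,m)$, the function $F(x,y)=L_{n+j+2}(t_j+T(x)+T(y))$ has Hessian

$$-\vartheta_{j+2}\begin{pmatrix}A_{j+1}&A_{j+1}-M\\A_{j+1}-M&A_{j+1}\end{pmatrix}.$$

Near $y=m$, $\max_xF(x,y)$ is a function of $L_{n+j+1}(t_j+T(y))$, with derivative $\vartheta_{j+2}/\vartheta_{j+1}$ at $y=m$. Its Hessian in $y$ there is thus $-\vartheta_{j+2}A_j$. Comparing with the Schur complement gives

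$$A_j=2M-MA_{j+1}^{-1}M.$$

The eigenvalues of $M^{-1/2}A_jM^{-1/2}$ therefore follow $\alpha_{j+1}=1/(2-\alpha_j)$. Either $\alpha_j\equiv1$, or $1/(1-\alpha_j)$ increases by one at each step. In both cases $\alpha_j\to1$, so $\det M=\lim_j\det A_j$ is radial.

Hence $\det P=\delta(Q)$ locally, for some function $\delta$. Along a line in direction $a$, $Q$ is affine and nonconstant, so $\delta$ is a polynomial. The identity then holds everywhere.

*Step 3: $\delta$ has at most one root.* Differentiating $\log\det P=\log\delta(Q)$ and using the symmetry of the Hessian of $Q$ gives $\partial_{P^{-1}}P=(\delta'/\delta)(Q)\,P$. So, for fixed $s$, the matrix $P$ changes only by scalar factors along integral curves of $\dot S=P^{-1}$, and these curves are straight.

Let $q(\theta)=Q(S+\theta P(S,s)^{-1},s)$, a polynomial of degree $p\ge1$. On this line $P=(q'/D)P(S,s)$, so $(q')^D$ is a constant multiple of $\delta(q)$. If $q_0$ is a complex root of $\delta$, every root of $q-q_0$ is therefore multiple. These roots account for at least $p/2$ zeros of $q'$, counted with multiplicity. Since $q'$ has only $p-1$ zeros, $\delta$ has at most one distinct root, which must be real. ∎

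From now on, fix $n$ and write $L=L_n$. Since $L_{ZZ}$ is an integral of $\langle\Lambda,Z\rangle^2$ against a measure equivalent to $\pi$,

$$Q\text{ is constant along a segment of }\Omega_n\text{ in direction }(Z,0)\quad\Longrightarrow\quad\langle\Lambda,Z\rangle=0\ \text{ almost surely}.\tag{9}$$

Conversely, if $\langle\Lambda,Z\rangle=0$ almost surely, then $Q$ is constant in that direction everywhere.

**The case $e=0$.** By (4), $P(t+\sigma a)=P(t)+\sigma P_a(t)$. This is positive definite with constant determinant for all $\sigma\ge0$, so $P_a=0$. Thus $P$ depends only on $s$. By (9), for each $s$, the matrix $\Lambda$ is almost surely a multiple of $P(s)$. The matrices $P(s)$ are then proportional with equal determinants, so they are equal.

Choose coordinates with $P=I$. Then $\Lambda$ is almost surely scalar, and (4) gives

$$Q=\operatorname{tr}S-s^\top Bs-2w^\top s+\text{const}\tag{10}$$

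for a symmetric matrix $B$ and a vector $w$. We return to this case in Section B.6.

### B.4 The Hopf fibration

Now suppose $e>0$. Then $Q$ has no zero on $\Omega_n$ and is unbounded above, so $Q>0$. Put

$$\Psi=QP^{-1},\qquad d=D-e,\qquad\text{so that }\det\Psi=Q^d/C.$$

An affine change of data coordinates preserves the families of directions $a$ and $b$. It acts on $\Psi$ and on increments of $S$ by the same congruence. We say that coordinates are *normalized at $t$* if $\Psi(t)=I$ and $m(t)=0$. This can be arranged for any $t$.

**Lemma B.5.** *In coordinates normalized at any point, there is a Hopf space $V$, with fibers of dimension $d$, such that $\Lambda\in V$ almost surely. Moreover, $\Psi(S,s)=d\,\Pi(S)+Y(s)$ for an analytic map $Y:\mathbb R^D\to V$.*

*Proof. Step 1: one update.* Normalize at $t$ and let $|v|=1$. By (4),

$$Q(t+\sigma a)=Q(t)(1+\sigma),\qquad P(t+\sigma a)=Q(t)(I+\sigma J_v),\qquad v^\top J_vv=0,$$

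with $J_v$ symmetric. Since $\det(I+\sigma J_v)=(1+\sigma)^e$, the matrix $J_v$ is an orthogonal projection of rank $e$, and $J_vv=0$. So $E_v:=I-J_v$ is a projection of rank $d$ that fixes $v$, and $1\le d<D$. Furthermore,

$$\Psi(t+\sigma a)=(1+\sigma)(I+\sigma J_v)^{-1}=I+\sigma E_v.$$

Since $t$ was arbitrary, $\Psi$ is affine along every rank-one ray.

*Step 2: two updates.* Add $\sigma vv^\top+\tau ww^\top$ to $S$, with $|v|=|w|=1$ and $\sigma,\tau\ge0$. By Step 1,

$$\Psi=I+\sigma E_v+\tau E_w+\sigma\tau F_{v,w},\qquad\frac Q{Q(t)}=1+\sigma+\tau+\sigma\tau(1-w^\top E_vw).$$

Exchanging the two updates gives $w^\top E_vw=v^\top E_wv$. Positivity of $\Psi$ as $\sigma,\tau\to\infty$ gives $F_{v,w}\succeq0$. Comparing coefficients of $\sigma\tau$ in $\log\det\Psi=d\log(Q/Q(t))$ gives

$$\operatorname{tr}F_{v,w}=\langle E_v,E_w\rangle-d\,w^\top E_vw.$$

Average over $w$ uniform on the sphere. For every unit $v$, we have $\mathbb E[v^\top E_wv]=\mathbb E[w^\top E_vw]=d/D$, so $\mathbb E[E_w]=(d/D)I$. Thus $\operatorname{tr}F_{v,w}$ has mean zero. It is continuous and nonnegative, so

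$$F_{v,w}=0,\qquad\langle E_v,E_w\rangle=d\,w^\top E_vw.\tag{11}$$

*Step 3: the fibers.* If $w$ lies in the range of $E_v$, then (11) gives $\langle E_v,E_w\rangle=d$, so $E_w=E_v$. Since $E_v$ is smooth in $v$, the ranges fiber the unit sphere. By (11), $|E_vw|$ is constant as $w$ runs over the unit vectors of any fiber, so the fibers are parallel. By Theorem 3.2, or directly if $d=1$, the span $V$ of the $E_v$ is a Hopf space.

*Step 4: the form of $\Psi$.* The identity $F_{v,w}=0$ says that the Hessian of $\Psi$ in $S$ vanishes at $t$, and $t$ was arbitrary. So for each $s$, the map $\Psi$ is affine in $S$, with linear part $\mathcal H_s$. On the slice through $t$, Lemma A.1(b) gives $\mathcal H_s=d\,\Pi$. Normalizing at other points shows that every $\mathcal H_s/d$ is idempotent.

By (9), its converse and $\det\Psi=Q^d/C$, the kernel of $\mathcal H_s$ is $\{Z:\langle\Lambda,Z\rangle=0\text{ a.s.}\}$. It does not depend on $s$, so it equals $V^\perp$. Hence $\Lambda\in V$ almost surely. It follows that $P\in V$ throughout $\Omega_n$, and so $\Psi\in V$ by Lemma A.1(a). An idempotent with kernel $V^\perp$ and range in $V$ equals $\Pi$. ∎

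### B.5 Dependence on the sample mean

**Lemma B.6.** *There are $\beta\in\mathbb R$, $w\in\mathbb R^D$ and $Y_0\in V$ such that*

$$\Psi(S,s)=d\,\Pi\big(S-\beta ss^\top-sw^\top-ws^\top\big)+Y_0.\tag{12}$$

*Proof.* Normalize at $t=(S,s)$, and let $Y_u$ be the derivative of $Y$ at $s$ in direction $u$. We first show that $Y_u=0$. Since $m(t)=0$, we have $\nabla_sQ(t)=0$, so $\operatorname{tr}Y_u=0$.

Apply $Q_{ab}=0$ to $Q\propto(\det\Psi)^{1/d}$, with $a=(uu^\top,0)$, $b=(0,u)$ and $|u|=1$. With $Z=\Psi^{-1}$, this gives

$$\operatorname{tr}(ZE_u)\operatorname{tr}(ZY_u)=d\operatorname{tr}(ZE_uZY_u).$$

As $S$ varies, $Z$ fills a neighborhood of $I$ in $V$. Take $Z=I+\epsilon Y_u$ and compare the terms of orders zero and one. By Lemma A.1(a,b),

$$u^\top Y_uu=0,\qquad\operatorname{tr}Y_u^2=2d\,|Y_uu|^2.\tag{13}$$

Write $y_{ijk}=(Y_{e_i})_{jk}$, which is symmetric and traceless in $j,k$. The first identity gives $y_{ijk}+y_{jki}+y_{kij}=0$. Contracting it gives $\sum_iy_{iik}=0$. Multiplying it by $y_{ijk}$ and summing gives $\sum y_{ijk}y_{jik}=-|y|^2/2$. For $u$ uniform on the sphere, it follows that

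$$\mathbb E\operatorname{tr}Y_u^2=\frac{|y|^2}D,\qquad\mathbb E|Y_uu|^2=\frac{|y|^2}{2D(D+2)}.$$

The second identity in (13) now gives $(D+2-d)|y|^2=0$, so $y=0$.

In invariant terms, the derivative of $\Psi$ in direction $b_{u,m(t)}$ vanishes at every $t$. In one fixed normalized coordinate system, this reads

$$\partial_uY(s)=-d\,\Pi(mu^\top+um^\top).\tag{14}$$

Taking traces shows that $m$ depends only on $s$. Let $W$ be its Jacobian. The symmetry of the second derivatives of $Y$ shows that $ZW$ is symmetric for every $Z\in V$. So $W$ is symmetric and commutes with $V$, and Lemma A.1(c) gives $W=\beta(s)I$. Since $D\ge2$, equality of the mixed partial derivatives of $m$ makes $\beta$ constant. Thus $m=\beta s+w$, and integrating (14) gives (12). ∎

### B.6 Recovering the prior

**The mean.** Put $B=\beta I$ when $e>0$. In both cases, (10) and (12), the matrix $B$ almost surely commutes with $\Lambda$. Moreover, for $S$ sufficiently large,

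$$L(S,s)=L\big(S-\tfrac12(Bss^\top+ss^\top B)-sw^\top-ws^\top,\ 0\big).$$

The $\Lambda$-marginal $\rho$ of $\rho_n$ is finite on compact sets, since $L(I,0)<\infty$. Uniqueness of Laplace transforms in $S$ gives

$$\mathbb E_{\rho_n}\big[e^{s^\top\Lambda\mu}\,\big|\,\Lambda\big]=\exp\big(\tfrac12s^\top\Lambda Bs+s^\top\Lambda w\big).$$

For almost every $\Lambda$, this holds for all rational $s$, and hence for all $s$ by convexity. So $B\succeq0$, and $\mu\mid\Lambda\sim\mathcal N(w,B\Sigma)$ under $\rho_n$.

Now $\mathrm d\pi\propto(\det\Lambda)^{-n/2}e^{n\mu^\top\Lambda\mu/2}\,\mathrm d\rho_n$. Since $\pi$ is finite, $nB\prec I$. Completing the square shows that, under $\pi$,

$$\mu\mid\Lambda\sim\mathcal N\big((I-nB)^{-1}w,\ (I-nB)^{-1}B\Sigma\big),$$

$$\pi(\mathrm d\Lambda)\propto(\det\Lambda)^{-n/2}\exp\big(\tfrac n2w^\top\Lambda(I-nB)^{-1}w\big)\,\rho(\mathrm d\Lambda).\tag{15}$$

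For $e=0$, this is form (T). For $e>0$, it gives the conditional law of $\mu$ in (H), with $\kappa_0=1/\beta-n\in(0,\infty]$.

**The covariance.** Let $e>0$ and put $\bar\rho(\mathrm d\Lambda)=e^{\langle\Lambda,Y_0\rangle/(2d)}\rho(\mathrm d\Lambda)$. For $Z\in V$ with $Z\succ Y_0/d$,

$$\int e^{-\langle\Lambda,Z\rangle/2}\,\bar\rho(\mathrm d\Lambda)=L(Z-Y_0/d,\,0),$$

and by (12) this depends only on $\det Z$. For each $g\in V_1$, the measure $\bar\rho$ and its image under $\Lambda\mapsto g\Lambda g$ thus have equal Laplace transforms on a nonempty open subset of $V$. So they are equal.

A Radon measure on $V_1$ that is invariant under a transitive group of isometries is a multiple of $\mathrm{vol}$. Apply this to the $\Theta$-marginal of $\bar\rho$, with $\xi$ restricted to any relatively compact Borel set. This gives $\bar\rho=\bar\varphi(\mathrm d\xi)\,\mathrm{vol}(\mathrm d\Theta)$. By (15), the law of $\Lambda$ has the form in (H) for some $\Psi_0\in V$.

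It remains to show that $\Psi_0\succ0$. Since $\pi$ is finite, $\mathcal I(\xi\Psi_0)<\infty$ for some $\xi>0$. Suppose that $\Psi_0$ has a unit eigenvector $v$ with a nonpositive eigenvalue. The projection onto that eigenspace lies in $V$ by Lemma A.1(a), and it dominates $E_v$ by Lemma A.1(b). Hence $\xi\Psi_0\preceq C(I-E_v)$ for some $C>0$, and $\mathcal I(C(I-E_v))<\infty$.

Choose $\alpha>0$ so that $g=\alpha E_v+\frac12(I-E_v)$ lies in $V_1$. Invariance gives

$$\mathcal I\big(C(I-E_v)\big)=\mathcal I\big(\tfrac C4(I-E_v)\big).$$

This is impossible, because the integrand on the right is strictly larger everywhere. So $\Psi_0\succ0$, which completes the proof of Theorem 4.1. ∎
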